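# The Minimax Risk for a Bounded Squared Mean up to a Vanishing Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y\sim N(\theta,1)$ with $|\theta|\le a$. Fan and Gijbels showed that the minimax quadratic risk for $\theta^2$ is $4a^2(1+o(1))$ as $a\to\infty$. We determine this risk with an additive error that tends to zero. The expansion has seven terms, one of them logarithmic, and its coefficients are expressed through the Airy function and a measure on a half-line. We also find the limit of the least favorable priors on two scales, and sharpen a lower bound for quadratic functionals.

*AMS subject classification.* Primary 62C20. Secondary 62F10, 62G05.

*Key words and phrases.* Airy function; Bayes risk; Bessel zeros; least favorable prior; minimax risk; quadratic functionals.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent $N(\theta,\sigma^2)$ variables with $|\theta|\le\tau$, where $\sigma$ and $\tau$ are known. The sample mean is sufficient, so the minimax risk for $\theta^2$ is

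$$\rho(\tau,\sigma^2/n)=\inf_T\sup_{|\theta|\le\tau}E_\theta\big(T(\bar X)-\theta^2\big)^2=\frac{\sigma^4}{n^2}\,\rho(\sqrt n\,\tau/\sigma,1).\tag{1.1}$$

Fan and Gijbels (1992) proved that $\rho(a,1)=4a^2+o(a^2)$ as $a\to\infty$. The unbiased estimator already attains this value, so the result does not measure what can be gained by using the bound. In Section 2 we reduce the error from $o(a^2)$ to $o(1)$:

$$\rho(a,1)=4a^2-4\alpha(2a)^{4/3}+8\kappa a+\tfrac{64}{15}\alpha^2(2a)^{2/3}+c_1(2a)^{1/3}+\tfrac83\log(2a)+c_0+o(1).$$

Here $-\alpha$ is the first zero of the Airy function. The constants $\kappa>0$, $c_1$ and $c_0$ are characterized exactly, although we have no closed form for them. For fixed $\tau$ and $\sigma$, this gives (1.1) up to $o(n^{-2})$. Section 3 draws a consequence for quadratic functionals.

The closest earlier work is the second-order minimax theory of Levit (1980, 1985) and Bickel (1981), which links the first correction of a minimax risk to a principal eigenvalue. For estimating $\theta$ itself, it gives $1-\pi^2/a^2+o(a^{-2})$. By that method, Sudijono, Dobriban and Tchetgen Tchetgen (2026) found an Airy second-order term for randomized experiments. Our term of order $a^{4/3}$ has the same origin, namely a variance that falls linearly from its maximum. We know of no published refinement of the Fan–Gijbels theorem itself.

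Beyond the second term, the behavior of the prior at a bounded distance from $\pm a$ matters. We describe it by a generalized Bayes minimax rule for a nonnegative normal mean. The main step is to show that the marginal density of this rule approaches a parabola faster than any power. We also use the representation of Bayes rules by marginal densities (Brown, 1971), Stein's (1981) risk identity, and an energy iteration of the Caccioppoli type familiar from elliptic regularity theory.

## 2 Main result

Let $-\alpha=-2.338\ldots$ be the largest zero of $\mathrm{Ai}$, and put $A(\zeta)=\mathrm{Ai}(\zeta-\alpha)/\mathrm{Ai}'(-\alpha)$. Then $A''=(\zeta-\alpha)A$, $A(0)=0$, $A'(0)=1$ and $\int_0^\infty A^2=1$.

Let $\phi$ be the standard normal density. For a nonzero measure $\mu$ on a half-line $[\kappa,\infty)$ with $\mu*\phi$ finite, write

$$f=\mu*\phi,\qquad u=\sqrt f,\qquad s=f'/f,\qquad V=2s'+s^2=4u''/u,\qquad R=V*\phi .$$

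Lemma 1 shows that exactly one pair $(\kappa,\mu)$ satisfies

$$R\le0\text{ on }[\kappa,\infty),\qquad R=0\text{ on the support of }\mu,\tag{2.1}$$

$$(d/dz)^j\,(u(z)-z)=O(z^{-N})\quad\text{as }z\to+\infty,\text{ for all }j,N\ge0,\tag{2.2}$$

and that $\kappa>0$. For this pair, define

$$\gamma_0=\int(f-z_+^2)\,dz,\qquad \gamma_2=\lim_{L\to\infty}\Big\{\int_{-\infty}^Ls''f\,dz-4\log L\Big\},$$

$$\gamma_1=\int z(f-z_+^2)\,dz,\qquad \gamma_3=\lim_{x\downarrow0}\Big\{\int_x^\infty(2A'/A)''A^2\,d\zeta+4\log x\Big\}.$$

Denote by $B(\pi)$ the Bayes risk for $\theta^2$ under a prior $\pi$, and by $\delta_\pi$ the Bayes rule.

**Theorem 1.** *There is a constant $C$ such that, as $a\to\infty$,*

$$\begin{aligned}\rho(a,1)={}&4a^2-4\alpha(2a)^{4/3}+8\kappa a+\tfrac{64}{15}\alpha^2(2a)^{2/3}+c_1(2a)^{1/3}\\&+\tfrac83\log(2a)+c_0+O\big(a^{-1/3}\log^Ca\big),\end{aligned}\tag{2.3}$$

*where*

$$c_1=4\alpha\big(\gamma_0-\tfrac83\kappa\big),\qquad c_0=4\kappa^2+\tfrac{474}{35}-\tfrac{256}{525}\alpha^3-4\gamma_1+2\gamma_2+2\gamma_3 .$$

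*Moreover, let $\vartheta_a\sim\pi_a$, where the priors $\pi_a$ on $[-a,a]$ are least favorable or, more generally, satisfy $B(\pi_a)=\rho(a,1)-o(a)$. Then*

$$P\{a-|\vartheta_a|\le(2a)^{1/3}x\}\to\int_0^xA^2(\zeta)\,d\zeta,\qquad x\ge0,\tag{2.4}$$

*and, for every continuous $G$ with compact support,*

$$2a\,EG(a-|\vartheta_a|)\to\int G(t-\kappa)\,\mu(dt).\tag{2.5}$$

**Proof.** Write $Y=\theta+W$ with $W\sim N(0,1)$, and set

$$b=a+\kappa,\qquad h=(2b)^{-1/3},\qquad \epsilon=1/b=2h^3 .$$

The symbol $\tilde O$ denotes a bound that holds up to a constant times a fixed power of $\log a$. A quantity is *negligible* if it is $O(a^{-N})$ for every $N$.

For large $a$, choose $\nu$ so that the first positive zero $j_{\nu,1}$ of the Bessel function $J_\nu$ equals $b/2$. Olver (1951) proved that, with $\alpha_0=2^{-1/3}\alpha$,

$$j_{\nu,1}=\nu+\alpha_0\nu^{1/3}+\tfrac3{10}\alpha_0^2\nu^{-1/3}+\tfrac{5-\alpha_0^3}{350}\nu^{-1}+O(\nu^{-5/3}).$$

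Since $b/2=h^{-3}/4$, inverting this expansion gives

$$16\nu^2=h^{-6}-4\alpha h^{-4}+\tfrac{64}{15}\alpha^2h^{-2}-\tfrac{16}{35}-\tfrac{256}{525}\alpha^3+O(h^2).\tag{2.6}$$

We will construct an estimator $T$, a prior $\pi$ on $[-a,a]$ and a number $\rho^*$ with three properties. First, uniformly in $|\theta|\le a$,

$$E_\theta(T-\theta^2)^2\le\rho^*+\tilde O(h),\quad\text{with equality on the support of }\pi.\tag{2.7}$$

Second, under $\pi$,

$$E(T-\delta_\pi)^2=\tilde O(h).\tag{2.8}$$

Third,

$$\rho^*=16\nu^2+4\alpha\gamma_0h^{-1}+8\log(1/h)+14-4\gamma_1+2\gamma_2+2\gamma_3+\tilde O(h).\tag{2.9}$$

The first two properties give

$$\rho^*+\tilde O(h)\ge\rho(a,1)\ge B(\pi)=\int E_\theta(T-\theta^2)^2\,\pi(d\theta)-E(T-\delta_\pi)^2=\rho^*+\tilde O(h).$$

Now insert (2.6) into (2.9), and use

$$h^{-6}=4a^2+8\kappa a+4\kappa^2,\qquad h^{-4}=(2a)^{4/3}+\tfrac83\kappa(2a)^{1/3}+O(h^2).$$

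In the other terms, replacing $b$ by $a$ costs $O(h)$. This proves (2.3).

The remaining work is divided into six lemmas. Lemmas 1 and 2 supply the ingredients of the construction, Lemmas 3–5 establish (2.7)–(2.9), and Lemma 6 proves (2.4) and (2.5). □

**Lemma 1.** *Exactly one pair $(\kappa,\mu)$ satisfies (2.1) and (2.2), and it has $\kappa>0$.*

**Proof.** We begin with the left tail. For any $\mu$ on $[\kappa,\infty)$ with finite $f$, the posterior law proportional to $\phi(z-t)\mu(dt)$ is stochastically increasing in $z$. Its moments are therefore bounded for $z\le\kappa$. Its mean is $z+s(z)$, and the derivatives of the mean are the higher cumulants. Hence $f$ is increasing on $z\le\kappa$, and there

$$|s|\le C(1+|z|),\qquad |s^{(j)}|\le C_j\ \ (j\ge1),\qquad f(z)\le f(\kappa)e^{-(z-\kappa)^2/2}.\tag{2.10}$$

*Step 1: a measure on $[0,\infty)$ satisfying (2.1).* Consider estimating $t\in[0,2i]$ from one $N(t,1)$ observation. There is a least favorable prior whose Bayes rule $\delta_i$ is minimax, with risk equal to the minimax value on the support of the prior. This value is at most 1 and tends to 1 as $i\to\infty$ (see Bickel, 1981).

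Since $\delta_i$ is nondecreasing, its risk at $t$ is at least $(\delta_i(t)-t)^2/2$. Thus $|\delta_i(t)-t|\le\sqrt2$ on $[0,2i]$, and $0\le\delta_i(x)\le x_++\sqrt2$ for all $x$. Let $\mu_i$ be the multiple of the prior for which $f_i=\mu_i*\phi$ has $f_i(0)=1$. Since $f_i'/f_i=\delta_i(x)-x$,

$$\mu_i[x,x+1]\le Cf_i(x)\le Ce^{\sqrt2x},\qquad x\ge0.$$

Along a subsequence, $\mu_i$ converges vaguely to a measure $\mu$, with $f_i\to f$ and $\delta_i(x)\to x+s(x)$. By dominated convergence, the risk functions converge locally uniformly. Every support point of $\mu$ is a limit of support points of the $\mu_i$. So the risk of $x+s(x)$ is at most 1 on $[0,\infty)$, and equals 1 on the support of $\mu$.

We also have $|s|\le\sqrt2$ on $[0,\infty)$. It follows that, for $t,x\ge0$,

$$\mu[t,t+1]\le Cf(x)e^{\sqrt2|t-x|},\qquad |f^{(j)}(x)|\le C_jf(x).\tag{2.11}$$

By Stein's identity the risk is $1+R$, which gives (2.1) on $[0,\infty)$.

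*Step 2: polynomial growth.* Take a smooth $\xi$ with compact support in $(0,\infty)$ and $\xi=1$ on $[1/4,6]$. For large $L$, put $G=\xi^2(\cdot/L)*\phi$. By (2.1), $\int VG\le0$, that is, $\int s^2G\le2\int sG'$. Two applications of the Cauchy–Schwarz inequality give

$$\int s^2G\le4\int G'^2/G\le\frac{16}L\int\xi'^2 .$$

Hence $\int_{L/2}^{5L}s^2\le C/L$, and so $f\asymp f(L)$ on $[L/2,5L]$. In particular, $f$ grows at most polynomially.

*Step 3: rapid decay of $u''$.* Fix an integer $N\ge1$; constants in this step may depend on $N$. Temporarily multiply $\mu$ by a constant so that $f(L)=1$. On $[L/2,5L]$ we then have $u\asymp1$, and every derivative of $u$ is bounded. For an interval $I$, put

$$\mathcal E(I)=\min_c\int_I(u'-c)^2 .$$

Step 2 gives $\mathcal E([L,4L])\le C$. Let $[2L,3L]\subset I'\subset I\subset[L,4L]$, where both components of $I\setminus I'$ have length $L/(2N)$. We claim that

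$$\mathcal E(I')\le CL^{-1/2}\mathcal E(I)+CL^{-N}.\tag{2.12}$$

Let $c$ be the minimizing constant for $I$, and set

$$\Delta=L^{1/10},\qquad \omega=\Delta\,(\mathcal E(I)/L)^{1/2}+L^{-N}.$$

By the pigeonhole principle, the two components of $I\setminus I'$ contain intervals $U_i=[x_i-2\Delta,x_i+2\Delta]$, with $x_1<x_2$, such that $\int_{U_i}(u'-c)^2\le C\Delta\mathcal E(I)/L$. Let $\bar u$ be the affine function that agrees with $u$ at $x_1$ and $x_2$. Then $(\bar u'-c)^2\le\mathcal E(I)/L$, so $|u-\bar u|\le C\omega$ on $U_i$.

On intervals of length at least 1, the supremum norm satisfies the interpolation inequality

$$\|e^{(j)}\|\le C_K\big(\|e\|+\|e\|^{1-j/K}\|e^{(K)}\|^{j/K}\big),\qquad 0<j<K.\tag{2.13}$$

Taking $K=10Nj$ and using $\omega\ge L^{-N}$, we obtain $|(u-\bar u)^{(j)}|\le C_j\Delta\omega$ on $U_i$. Thus $V$, $f-\bar u^2$ and each derivative of $f-\bar u^2$ are $O(\Delta\omega)$ on $U_i$.

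Choose a smooth $\chi\ge0$, equal to 1 on $[x_1,x_2]$ and supported in $[x_1-\Delta,x_2+\Delta]$, with $|\chi^{(j)}|\le C_j\Delta^{-j}$. Define

$$\mu^\circ(dt)=\mu(dt)-(\bar u^2-\bar u'^2)\,dt,\qquad H=(\chi\mu^\circ)*\phi .$$

Then $\mu^\circ*\phi=f-\bar u^2$. On the support of $\chi$ we have $\bar u\asymp1$ and $\bar u'=O(1/L)$, so (2.1) yields

$$\int VH=-\int R\,\chi\,(\bar u^2-\bar u'^2)\,dt\ge0.\tag{2.14}$$

On $[x_1-2\Delta,x_2+2\Delta]$, Taylor's formula for $\chi$ and (2.11) give

$$H(x)=\sum_{j<K}\frac{\chi^{(j)}(x)}{j!}\int(t-x)^j\phi(x-t)\,\mu^\circ(dt)+O(\Delta^{-K}).$$

Each integral is a fixed linear combination of $f-\bar u^2$ and its derivatives at $x$. With $K=20N+10$, we get $H=f-\bar u^2+O(L^{-2N-1})$ on $[x_1,x_2]$, and $H=O(\Delta\omega)$ on $U_i$. The rest of the line is at distance at least $\Delta$ from the support of $\chi$. Since $|V|\le C(1+x^2)$, it contributes $O(L^{-2N})$ to (2.14). Therefore

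$$-\int_{x_1}^{x_2}V(f-\bar u^2)\le C\Delta^3\omega^2 .$$

Since $u=\bar u$ at both endpoints, integration by parts shows that the left side equals

$$4\int_{x_1}^{x_2}\Big\{(u'-\bar u')^2+\big(\bar u'-\bar uu'/u\big)^2\Big\}\ge4\mathcal E(I').$$

This proves (2.12).

Applying (2.12) $2N$ times gives $\mathcal E([2L,3L])\le CL^{-N}$. On each unit subinterval of $[2L,3L]$, $u$ is thus within $CL^{-N/2}$ of an affine function. By (2.13), $u^{(j)}=O(L^{-N/4})$ there for $j\ge2$. Undoing the normalization costs only a fixed power of $L$, by Step 2, and $N$ is arbitrary. Hence $u(x)=d_1x+d_2$, up to a function that decays, with all its derivatives, faster than any power as $x\to+\infty$.

If $d_1=0$, then $0=\int R\,d\mu=\int Vf=-4\int u'^2$, which is impossible by (2.10). So $d_1>0$. Divide $\mu$ by $d_1^2$ and translate it by $\kappa=d_2/d_1$. The resulting pair satisfies (2.1) and (2.2).

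*Step 4: uniqueness and positivity.* Let $(\kappa,\mu)$ be any such pair. Let $G=\mu_1*\phi$, where $\mu_1$ is a measure on $[\kappa,\infty)$ and $G(z)=(z-d)^2+O(1)$ at $+\infty$. Integration by parts gives

$$0\ge\int VG=\lim_{L\to\infty}\Big\{4L-8d-\int_{-\infty}^L\frac{G'^2}G+\int_{-\infty}^LG\Big(s-\frac{G'}G\Big)^2\Big\}.\tag{2.15}$$

For $G=f$ there is equality, so $\int_{-\infty}^Lf'^2/f=4L+o(1)$.

Given a second pair $(\tilde\kappa,\tilde\mu)$, take $G=\tilde f(\cdot-d)$ with $d=\kappa-\tilde\kappa$. Then (2.15) reads $\int G(s-G'/G)^2\le4d$. Exchanging the pairs shows that $d=0$. Hence $f=\tilde f$, and $\mu=\tilde\mu$.

Finally, take $\mu_1(dt)=(t-\kappa)_+^2dt$, so that $d=\kappa$. By the Cauchy–Schwarz inequality, $G'^2/G<4P\{W\le z-\kappa\}$ everywhere. Thus $\int_{-\infty}^LG'^2/G\le4(L-\kappa)-c$ for some $c>0$ and all large $L$. Now (2.15) gives $4\kappa\ge c$. □

From now on, $a$ is large and

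$$\ell=\log^4a,\qquad\Omega=[-\ell,\ell/h],\qquad\langle z\rangle=1+|z|,\qquad p(z)=1-\epsilon z.$$

We write $r=O_*(\omega)$ if $r$ and each of its derivatives are $\tilde O(\omega)$. On $\Omega$ we have $h=\tilde O(\langle z\rangle^{-1})$ and $p=1+\tilde O(h^2)$. Also, by (2.2) and (2.10), for every $j$ and $N$,

$$s^{(j)}=O_*(\langle z\rangle^{-j-1}),\qquad V=O_*(\langle z\rangle^{-N}),\qquad zs-2=O_*(\langle z\rangle^{-N})\quad\text{on }\Omega.\tag{2.16}$$

Put $\lambda=1-4\nu^2/b^2$. By (2.6), $\lambda=4\alpha h^2+O(h^4)$. Let $w(z)$ be the multiple of $J_\nu((b-z)/2)$ with $w'(0)=1$. Then $w(0)=0$, and Bessel's equation becomes

$$4p(pw')'=(1-\lambda-p^2)w.\tag{2.17}$$

Define

$$S=w/z,\qquad m=S'/S,\qquad k=2p(2pm-\epsilon)/z,\qquad g=fS^2/p .$$

**Lemma 2.** *The following estimates hold.*

(a) *On $\Omega$, $m=O(h^2\langle z\rangle)$ and $m^{(j)}=O(h^{j+1})$ for $j\ge1$. On $[1/h,b)$, $m\le-ch$ with $c>0$. Consequently, $S\asymp1$ on $[-\ell,K/h]$ for fixed $K$, $S\le Ce^{-chz}$ on $[0,b)$, and $g/f=1+O(h^2\langle z\rangle^2)$ on $\Omega$.*

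(b) *On $\Omega$, $k=O_*(h^2)$ and $k=-\lambda/3+\epsilon z/2+O(h^4\langle z\rangle^2)$.*

(c) $\int_\Omega g=h^{-3}(1+\tilde O(h^2))$.

(d) *The functions $S_h(\zeta)=S(\zeta/h)$ and $S_0(\zeta)=A(\zeta)/\zeta$ satisfy $S_h-S_0=O_*(h^2)$ on $[0,\ell]$, with derivatives taken in $\zeta$.*

**Proof.** Put $M=2pm-\epsilon$. Equation (2.17) is equivalent to

$$2pM'+4M/z+(M-\epsilon)^2=2\epsilon z-\epsilon^2z^2-\lambda .$$

Comparing powers of $z$ gives

$$M(0)=0,\qquad M'(0)=-(\lambda+\epsilon^2)/6,\qquad M''(0)=\epsilon/2+O(h^5).\tag{2.18}$$

In particular, $m(0)=\epsilon/2$ and $-m'(0)\asymp h^2$.

The product formula $J_\nu(x)\propto x^\nu\prod_i(1-x^2/j_{\nu,i}^2)$ shows that

$$-m'(z)=\sum_in_i(z-z_i)^{-2},$$

with weights $n_i\ge1$ and real points $z_i\notin[0,b)$. Taking $z=0$ gives $|z_i|\ge c/h$. On $\Omega$ we therefore have $|z-z_i|\ge|z_i|/2$, and

$$|m^{(j)}(z)|\le j!\,|m'(z)|^{(j+1)/2}\le j!\,|4m'(0)|^{(j+1)/2},\qquad j\ge1.$$

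On $[0,1/h]$ we have $|z-z_i|\le C|z_i|$, so $m'\le-ch^2$ there. Since $m$ decreases on $[0,b)$, part (a) follows.

By (a), $M^{(j)}=O(h^{j+1})$ for $j\ge1$. Since $k=2p\int_0^1M'(xz)\,dx$, part (b) follows from (2.18).

By (2.17), the derivative of $4(pw')^2-(1-\lambda-p^2)w^2$ is $-2\epsilon pw^2$. Hence $\int_0^bpw^2=2/\epsilon=h^{-3}$. The part of this integral beyond $\ell/h$ is negligible, and $\int_\Omega g=\int_0^{\ell/h}w^2/p+O(1)$. This gives (c).

For (d), put $D=\zeta S_h-A$. By (a) and (2.17),

$$D''=(\zeta-\alpha)D+O_*(h^2)\quad\text{on }[0,\ell].$$

Moreover, $D(0)=D'(0)=0$ and $D(\ell)$ is negligible. Gronwall's inequality on $[0,\alpha+1]$ and the maximum principle on $[\alpha+1,\ell]$ give $D=\tilde O(h^2)$. The equation then gives $D=O_*(h^2)$. Finally, $S_h-S_0=\int_0^1D'(x\zeta)\,dx$. □

We now turn to the estimator. For smooth $H$ with compact support, Gaussian integration by parts gives

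$$E_\theta\big(Y^2-1+H(Y)-\theta^2\big)^2=E_\theta\big(4Y^2-2+4YH'-2H''+H^2\big).$$

Put $Z=b-|Y|$. If $\Psi$ is smooth and supported in $\Omega$, the estimator $T=Y^2-1-2b\Psi(Z)$ therefore has risk

$$4b^2E_\theta\,\mathcal R\Psi(Z)-2,\qquad\text{where }\ \mathcal R\Psi=p^2+2p\Psi'+\Psi^2+\epsilon\Psi''.\tag{2.19}$$

In view of (2.1), we want $\mathcal R\Psi-V$ to be nearly constant. We start from

$$\psi_1=(pg)'/g=p(s+2m).$$

Writing $\psi_1=2pw'/w+p(s-2/z)$ and using (2.17), we obtain the exact identity

$$\mathcal R\psi_1=1-\lambda+V+r_1,\qquad r_1=(p^2-1)V+k\,(zs-2)+\epsilon\psi_1''.\tag{2.20}$$

For a function $r$ on $\Omega$, let $\bar r=\int_\Omega rg\big/\int_\Omega g$. Define

$$\Lambda=1-\lambda+\bar r_1,\qquad\rho^*=4b^2\Lambda-2,\qquad\Omega'=[-\ell/2,\ell/(4h)].$$

**Lemma 3.** *There is a smooth $\Psi$ supported in $\Omega$ such that $\Psi-\psi_1=\tilde O(h^2\langle z\rangle^{-2})$ on $\Omega'$ and*

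$$E_\theta(T-\theta^2)^2\le\rho^*+\tilde O(h)$$

*uniformly in $|\theta|\le a$. Equality holds if $b-\theta$ lies in the support of $\mu$ and is at most $\ell/(3h)$.*

**Proof.** We first solve a linear equation. Suppose that $r=O_*(\omega\langle z\rangle^{-3})$ on $\Omega$ for a number $\omega>0$. Since $g\le C\langle z\rangle^2$, Lemma 2(c) gives $\bar r=\tilde O(\omega h^3)$. Hence $\bar r-r=O_*(\omega\langle z\rangle^{-3})$ as well. The function

$$\eta(z)=\frac1{2p(z)g(z)}\int_{-\ell}^z(\bar r-r)g=-\frac1{2p(z)g(z)}\int_z^{\ell/h}(\bar r-r)g$$

satisfies

$$2p\eta'+2\psi_1\eta=\bar r-r,\qquad\eta=O_*(\omega\langle z\rangle^{-2}).\tag{2.21}$$

To check the bound for $z\le1/h$, use the first integral. In this range $S\asymp1$, while $f$ is increasing for $z\le0$ and $f\asymp\langle z\rangle^2$ for $z\ge0$. For $z\ge1/h$, use the second integral and the fact that $S$ decreases. The bounds on the derivatives follow from the equation, since $\psi_1=O_*(1)$.

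By (2.16) and Lemma 2, $r_1=O_*(h^2\langle z\rangle^{-3})$. For $i=1,2,3$, let $\eta_i$ be the above solution with $r=r_i$, and put

$$\psi_{i+1}=\psi_i+\eta_i,\qquad r_{i+1}=2(\psi_i-\psi_1)\eta_i+\eta_i^2+\epsilon\eta_i''.$$

By induction,

$$\mathcal R\psi_{i+1}=1-\lambda+V+\bar r_1+\dots+\bar r_i+r_{i+1},\qquad r_{i+1}=O_*(h^{2i+2}\langle z\rangle^{-3}).$$

Thus $\psi=\psi_4$ satisfies, on $\Omega$,

$$\mathcal R\psi=\Lambda+V+\tilde O(h^7),\qquad\psi-\psi_1=O_*(h^2\langle z\rangle^{-2}).\tag{2.22}$$

Note also that $\Lambda=1-O(h^2)$.

Next we cut $\psi$ off. Let $\Theta$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

$$\chi(z)=1-\Theta(hz-\ell/2)\exp\{-\sqrt\ell\,\Theta(4-4hz/\ell)\}.$$

Then $\chi=1$ for $hz\le\ell/2$, $\chi=0$ for $hz\ge\ell$, and

$$|\chi'|+|\chi''|\le Ch\ell^{-1/2}(1-\chi)+Ce^{-\sqrt\ell}.$$

Put $\Psi=\Theta(z+\ell)\chi\psi$ on $\Omega$, and $\Psi=0$ elsewhere.

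For $\ell/2\le hz\le\ell$, we have $|\psi|\le Ch\ell$ and $p^2\le1-h^2\ell$, and $V$ is negligible. In this range, therefore,

$$\begin{aligned}\mathcal R\Psi&=\chi\mathcal R\psi+(1-\chi)p^2-\chi(1-\chi)\psi^2+2p\chi'\psi+\epsilon(2\chi'\psi'+\chi''\psi)\\&\le\chi\Lambda+(1-\chi)\big(1-h^2\ell+Ch^2\sqrt\ell\big)+\tilde O(h^7)\\&\le\Lambda+\tilde O(h^7).\end{aligned}$$

For $\ell/h\le z\le b$ we have $\mathcal R\Psi=p^2\le\Lambda$. Altogether, $\mathcal R\Psi\le\Lambda+V+\tilde O(h^7)$ on $[1-\ell,b]$, with equality on $[1-\ell,\ell/(2h)]$.

Since $|Z-(b-|\theta|)|\le|W|$, the event $Z<1-\ell$ contributes a negligible amount to (2.19). Further,

$$E_\theta V(Z)=R(b-\theta)+R(b+\theta)-E_\theta V(b+|Y|).$$

The last term is negligible, and the first two are nonpositive because $b\pm\theta\ge\kappa$. As $4b^2=h^{-6}$, the upper bound follows.

If $b-\theta\le\ell/(3h)$ lies in the support of $\mu$, then $R(b-\theta)=0$. In that case $R(b+\theta)$ and the contribution of $Z>\ell/(2h)$ are negligible, which gives equality. □

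**Lemma 4.** *The number $\rho^*$ satisfies (2.9).*

**Proof.** We integrate the three terms of $r_1$ against $g$. Since $zf=(t\mu)*\phi-f'$, condition (2.1) gives

$$\int zVf=\int tR\,d\mu-\int Vf'=-8\int u'u''=-4 .$$

Integration by parts, applied to $f-z_+^2$, gives

$$\int(zf'-2f)=-3\gamma_0,\qquad\int z(zf'-2f)=-4\gamma_1 .$$

Both $Vf$ and $zf'-2f$ decay faster than any power at $\pm\infty$. By Lemma 2(a) and (b),

$$\int_\Omega\{(p^2-1)V+k(zs-2)\}g=8\epsilon+\lambda\gamma_0-2\epsilon\gamma_1+O(h^4).\tag{2.23}$$

The third term produces the logarithm. From $\psi_1''=p(s''+2m'')-2\epsilon(s'+2m')$ we get

$$\int_\Omega\psi_1''g=\int_\Omega(s''+2m'')fS^2+\tilde O(h^2).$$

The function $s''f-4z^{-1}1_{(z>1)}$ decays faster than any power, and its integral is $\gamma_2$. The function $f-z_+^2$ decays in the same way. Substituting $\zeta=hz$, we obtain

$$\int_\Omega\psi_1''g=\gamma_2+\int_h^\ell\Big\{\frac{4S_h^2}\zeta+2\zeta^2S_h^2(\log S_h)'''\Big\}d\zeta+\tilde O(h^2).$$

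Here $S_h^2(\log S_h)'''=S_hS_h'''-3S_h'S_h''+2S_h'^3/S_h$. On $[0,\ell]$, both $(S_h,S_h')$ and $(S_0,S_0')$ lie in the convex cone $|y|\le C\ell x$, on which $y^3/x$ has Lipschitz constant $\tilde O(1)$. By Lemma 2(d), replacing $S_h$ by $S_0$ therefore costs $\tilde O(h^2)$. The integrand then becomes $(2A'/A)''A^2$, which is $4/\zeta+O(\zeta)$ near zero. Hence

$$\int_\Omega\psi_1''g=4\log(1/h)+\gamma_2+\gamma_3+\tilde O(h^2).\tag{2.24}$$

Finally, Lemma 2(c) gives

$$\rho^*=16\nu^2-2+h^{-3}\big(1+\tilde O(h^2)\big)\int_\Omega r_1g .$$

Inserting (2.23), (2.24), $\epsilon=2h^3$ and $\lambda=4\alpha h^2+O(h^4)$ yields (2.9). □

**Lemma 5.** *There is a prior $\pi$ on $[-a,a]$ for which (2.7) and (2.8) hold.*

**Proof.** We reweight $\mu$ so that its convolution with $\phi$ is close to $g$. On $\Omega$, put

$$v=(\log(S^2/p))',\qquad v_1=\frac{v-v(0)}z,\qquad\beta=2v_1+\frac{v'+v^2}2,\qquad q=\frac{S^2}pe^{-\beta}.$$

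We have $v(0)=2\epsilon$. By Lemma 2(a), $v_1=O_*(h^2)$, $\beta^{(j)}=O_*(h^{j+2})$ and $q^{(j)}/q=O_*(h^j)$.

Let $\pi$ be the prior under which $t=b-\theta$ has law proportional to $q(t)1_{(t\le\ell/(3h))}\mu(dt)$. Lemma 3 gives (2.7). The density of $b-Y$ is proportional to

$$F(z)=\int q(t)1_{(t\le\ell/(3h))}\phi(z-t)\,\mu(dt).$$

For $z\in\Omega'$, subtract from $q(t)1_{(t\le\ell/(3h))}$ the cubic Taylor polynomial of $q$ at $z$. The difference, and each of its $z$-derivatives, is

$$\tilde O(h^4)\,q(z)\langle t-z\rangle^4e^{|t-z|/\ell}.$$

For $t\le\ell/(3h)$ this follows from $|q'/q|\le1/\ell$, and for larger $t$ from $|t-z|\ge1/h$. Moreover, for each $j$,

$$\int\langle t-z\rangle^je^{|t-z|/\ell}\phi(z-t)\,\mu(dt)=\tilde O(f(z)).$$

For $z\ge0$ this follows from $\mu[t,t+1]\le C\langle t\rangle^2$, and for $z<0$ from the stochastic monotonicity of the posterior. Integrating the Taylor polynomial, we find that, on $\Omega'$,

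$$\frac F{qf}=1+\frac{q'}qs+\frac{q''}{2q}\Big(1+\frac{f''}f\Big)+\frac{q'''}{6q}\Big(\frac{f'''}f+3s\Big)+O_*(h^4).$$

Now $q'/q=zv_1+O_*(h^3)$ and $q''/q=v'+v^2+O_*(h^4)$. By (2.16), the right side is $1+\beta+O_*(h^2\langle z\rangle^{-2})$. Since $qf=ge^{-\beta}$,

$$F/g=1+O_*(h^2\langle z\rangle^{-2})\quad\text{on }\Omega'.\tag{2.25}$$

In particular, $\int F\ge ch^{-3}$, and $F''/F=\tilde O(\langle z\rangle^{-2})$ on $\Omega'$.

For any prior, if $F$ is proportional to the density of $b-Y$, differentiation under the integral sign gives

$$\delta_\pi(y)=y^2-1-2b\Big\{\frac{(pF)'}F-\frac{\epsilon F''}{2F}\Big\}(b-y).$$

Hence, when $z=b-y\in\Omega'$,

$$\frac{\delta_\pi-T}{2b}=\Psi-\psi_1-p\big(\log(F/g)\big)'+\frac{\epsilon F''}{2F}.\tag{2.26}$$

For our prior, the right side is $\tilde O(h^2\langle z\rangle^{-2})$. So $\Omega'$ contributes to $E(T-\delta_\pi)^2$ at most

$$h^{-6}\,\tilde O(h^4)\,h^3\int_{\Omega'}\langle z\rangle^{-4}g=\tilde O(h).$$

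The event $b-Y\notin\Omega'$ requires $t>\ell/(5h)$ or $|W|>\ell/2$. Its probability is negligible, since $q(t)\le Ce^{-cht}$. Because $|T-\delta_\pi|\le C(a^2+Y^2)$, its contribution is negligible too. □

**Lemma 6.** *If $B(\pi_a)=\rho(a,1)-o(a)$, then (2.4) and (2.5) hold.*

**Proof.** Symmetrizing $\pi_a$ preserves the law of $|\vartheta_a|$ and does not decrease the Bayes risk, so assume that $\pi_a$ is symmetric. Let $F$ be twice the density of $b-Y$. On $z<b$, this is the density of $Z$.

Since the maximum risk of $T$ is $\rho(a,1)+o(1)$, we have $E(T-\delta_{\pi_a})^2=o(a)$. By Jensen's inequality, $\int F''^2/F\le2E(W^2-1)^2=4$. Also, $\Psi-\psi_1=\tilde O(h^2)$ on $\Omega'$. Thus (2.26) gives

$$\int_{\Omega'}F\,\{(\log(F/g))'\}^2=o(h^3).$$

With $U=\{F/(h^3g)\}^{1/2}$, this says that $\int_{\Omega'}gU'^2\to0$. For fixed $K$, Lemma 2(a) shows that $\int_{-K}^{K/h}1/g$ is bounded. By the Cauchy–Schwarz inequality,

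$$\sup_{-K\le z\le K/h}|U(z)-U(0)|\to0.\tag{2.27}$$

Comparison with the unbiased estimator gives

$$B(\pi_a)\le4E\vartheta_a^2+2\le4a^2+2-4aE(a-|\vartheta_a|).$$

By (2.3), $hE(a-|\vartheta_a|)$ is bounded. Hence $P\{-K\le Z\le K/h\}\to1$ as $K\to\infty$, uniformly for large $a$. On the other hand, Lemma 2(d) gives

$$h^3\int_{-K}^{x/h}g\to\int_0^xA^2,\qquad x\ge0 .$$

Since $\int_0^\infty A^2=1$, these facts and (2.27) force $U(0)\to1$. It follows that $hZ$ converges in law to the density $A^2$ on $(0,\infty)$. As $|Z-(a-|\vartheta_a|)|\le\kappa+|W|$, this proves (2.4).

We also obtain $h^{-3}F(z)\to f(z)$ for each $z$. Let $\mu_a$ be $h^{-3}$ times the law of $b-|\vartheta_a|$. For fixed $z$, $\mu_a*\phi(z)$ differs negligibly from $h^{-3}F(z)$. Thus the Laplace transforms of $e^{-t^2/2}\mu_a(dt)$ converge everywhere to that of $e^{-t^2/2}\mu(dt)$, and these measures converge weakly. Since $h^{-3}\sim2a$, (2.5) follows. □

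## 3 Application

Consider the Gaussian sequence model $Y_j=x_j+\sigma W_j$, $j\ge1$, with independent standard normal $W_j$ and $\mathbf x\in\Sigma\subset\ell_2$. The target is a quadratic functional $Q(\mathbf x)=\sum_jd_jx_j^2$, assumed finite on $\Sigma$. We use the one-dimensional reduction of Fan and Gijbels (1992).

Suppose that $\mathbf c\ne0$ and that $\Sigma$ contains the segment from $-\mathbf c$ to $\mathbf c$. Put $a=\|\mathbf c\|/\sigma$, and parametrize the segment by $\mathbf x=\theta\mathbf c/a$ with $|\theta|\le a$. The statistic $\sum_jc_jY_j/(\sigma\|\mathbf c\|)$ is sufficient and has law $N(\theta,1)$, while $Q(\mathbf x)=Q(\mathbf c)\theta^2/a^2$. The minimax risk on the segment is therefore exactly

$$Q^2(\mathbf c)\,a^{-4}\rho(a,1).$$

For fixed $\mathbf c$, Theorem 1 evaluates this risk up to $o(\sigma^4)$ as $\sigma\to0$. The first-order result leaves an error $o(\sigma^2)$.

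Since $\kappa>0$, the sum of all terms after the second in (2.3), including the remainder, is positive for large $a$. Hence there is an absolute constant $a_0$ such that, for every such segment with $\|\mathbf c\|\ge a_0\sigma$,

$$\inf_T\sup_{\mathbf x\in\Sigma}E_{\mathbf x}\big(T-Q(\mathbf x)\big)^2\ge\frac{4Q^2(\mathbf c)\,\sigma^2}{\|\mathbf c\|^2}\Big\{1-2^{4/3}\alpha\Big(\frac\sigma{\|\mathbf c\|}\Big)^{2/3}\Big\}.\tag{3.1}$$

The constant $2^{4/3}\alpha$ cannot be reduced, as Theorem 1 shows when $\Sigma$ is the segment itself and $Q(\mathbf c)\neq0$.
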